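# Below the Compatibility Threshold: Only Order Two Makes Tail-Aware DPO Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct preference loss is usually justified by the regularized problem it comes from. For Tail-Aware DPO (TDPO) of Rényi order α, this justification requires the penalty β to exceed a reward-dependent threshold, while approaching the best reward generally requires going below it. We determine what the loss learns there. For α < 2 it stalls: with infinite data and the best β, it recovers in the worst case a share $\Theta_\alpha(C^{-(2-\alpha)/(3-\alpha)})$ of the gain available to policies with density ratio at most $C$. For α > 2 it favors rare responses and can end up worse than the reference policy. At α = 2 it attains the minimax rate in sample size and single-policy coverage, although its likelihood is misspecified. This bound improves on that of ChiPO, and it needs no bound on the logits when preferences are informative. Finally, we characterize all continuous increasing links whose logistic preference loss is consistent in every environment. Among convex, concave or analytic links, only the pure χ² link qualifies.

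## 1 Introduction and Background

Direct alignment methods replace reward modeling and reinforcement learning by one classification loss (Rafailov et al., 2023). The loss is obtained by solving a regularized problem and expressing the reward through its solution. When the regularizer gives some responses probability zero, the last step fails. The loss is still defined, however, and can still be minimized.

TDPO (Anonymous, 2027) is such a loss. Let $\pi_0$ be the reference policy, $\nu_\pi=d\pi/d\pi_0$, and let $J(\pi)$ be the expected value of a reward $r(x,y)\in[0,R]$. For $\alpha>1$, TDPO is derived from the objective $J(\pi)-\frac\beta\alpha\mathbb E_{\pi_0}\nu_\pi^\alpha$. The maximizer has density ratio
$$
\big((r-b(x))/\beta\big)_+^{1/(\alpha-1)},\tag{1}
$$
where $b(x)$ normalizes. The method fits Bradley–Terry preferences with the score $\beta\nu_\pi^{\alpha-1}$. Its statistical guarantees assume the *compatibility condition*
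$$
\beta\ \ge\ \beta_\star(x):=\big\|r(x,\cdot)-\operatorname{ess\,inf}r(x,\cdot)\big\|_{L^{1/(\alpha-1)}(\pi_0(\cdot\mid x))},\tag{2}
$$
under which the positive part in (1) is inactive.

Condition (2) lets the policy discard nothing except the very worst responses. It is also far from how the method is run. The selected configuration in that paper is $\alpha=1.5$, $\beta=0.01$, for which (2) forces the within-prompt standard deviation of the reward to be at most $0.01$. We therefore ask:

> What does TDPO learn below the compatibility threshold, and for which orders can tuning β reach the best reward?

The maximizer (1) approaches the best reward as $\beta\to0$ at every order. The loss does so at one order only. The answer is expressed through win rates.

**Definition 1.1 (Advantage).** For a score $s(x,y)$, put
$$A_s(x,y)=\mathbb E_{Y'\sim\pi_0(\cdot\mid x)}\tanh\frac{s(x,y)-s(x,Y')}2 .$$
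The *advantage* is $a=A_r$. Thus $(1+a)/2$ is the probability of beating a reference response.

**Contributions.** First, we identify the small-penalty limit of TDPO at every order, and show that the method preserves the reward ordering exactly when $\alpha\le2$. Second, for $\alpha<2$ we find the sharp worst-case share of the gain that survives optimal tuning. Third, for $\alpha=2$ we prove finite-sample bounds without (2), and a lower bound that matches them in sample size and coverage. Fourth, we characterize the consistent links. DPO, ChiPO and TDPO with $\alpha\ne2$ all fall outside this class.

## 2 Related Work and Notation

**Links beyond the logarithm.** The $f$-DPO loss of Wang et al. (2024) uses the link $f'$ and excludes χ². Pipano et al. (2026) show that its derivation is valid exactly when $f'(0+)=-\infty$, provided this limit exists. Huang et al. (2025) add KL to χ² to meet this condition, which gives the ChiPO link $z+\log z$. These works ask when a loss reproduces a regularized optimum. We ask when minimizing it maximizes reward, and find that the two requirements are disjoint.

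**Single-policy coverage.** Our closest benchmark is Theorem 3.1 of Huang et al. (2025), which assumes that all candidate policies have logits bounded by $V$. They note that $V$ can be avoided by filtering the class or by training a separate reward model. Barla et al. (2026) obtain tabular guarantees from an ensemble of policies with bounded logits. We analyze the unmodified loss over a general finite class.

**Misspecification and displacement.** Gopalan et al. (2025) show that a restricted parametric class can make DPO reverse preferences. In Section 3 the class is unrestricted, and the misspecification comes from the link. That DPO can move mass to unobserved responses is known (Xu et al., 2024; Song et al., 2024), and Theorem 5.2(ii) uses this mechanism.

**Tools.** The connection between Bradley–Terry fitting and win rates appears in Siththaranjan et al. (2024). Tang et al. (2024) split preference losses into a linear term and a penalty. Our concentration step is the usual square-root likelihood argument (Zhang, 2006), whose extension to misspecified convex models goes back to Li (1999). The new ingredient is Lemma B.1, which makes it work for this nonconvex model with unbounded scores. The resulting pessimism resembles smoothed importance weighting (Sakhi et al., 2024).

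**Notation.** An *environment* is a triple $(\rho_X,\pi_0,r)$ with bounded reward. It is *finite* if it has one prompt, finitely many responses of positive reference probability, and a nonconstant reward. Policies satisfy $\pi\ll\pi_0$. We write $\mathbb E_x$ for expectation under $\pi_0(\cdot\mid x)$ and $\mathbb E_0$ for expectation under $\rho_X\otimes\pi_0$. The law of a prompt with two independent reference responses is $\mathcal M_0$. A prime on a function of $(x,y)$ denotes its value at the second response. Finally,
$$J^\star=\sup_\pi J(\pi),\qquad \mathcal C_q(\pi)=\mathbb E_0\nu_\pi^q,\qquad \kappa=1+\cosh R .$$

## 3 From the TDPO Loss to the Policy It Learns

We observe $n$ independent draws from $\mathcal M_0$. The first response wins with probability $\sigma(r-r')$, where $\sigma$ is the logistic function. Write $Y_i^w$ and $Y_i^l$ for the winner and loser. With $s=\beta\nu_\pi^{\alpha-1}$, TDPO returns a minimizer $\hat\pi$ over a class $\mathcal H$ of
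$$
\widehat{\mathcal L}(\pi)=-\frac1n\sum_{i=1}^n\log\sigma\big(s(X_i,Y_i^w)-s(X_i,Y_i^l)\big).\tag{3}
$$
Let $\mathcal L=\mathbb E\widehat{\mathcal L}$. A *population minimizer* minimizes $\mathcal L$ over all policies.

The triple (prompt, winner, loser) has density $2\sigma(r-r')\le2$ with respect to $\mathcal M_0$. Hence the winner and loser have marginal densities $1+a$ and $1-a$. Since $-\log\sigma(u)=\log2-u/2+\log\cosh(u/2)$, every integrable score satisfies
$$
\mathcal L(\pi)=\log2-\mathbb E_0[sa]+\mathbb E_{\mathcal M_0}\log\cosh\frac{s-s'}2 .\tag{4}
$$
The middle term is $\beta\,\mathbb E_0[\nu_\pi^{\alpha-1}a]$. Only at $\alpha=2$ is it proportional to the policy's expected advantage.

### 3.1 Three regimes

Let $\pi_{\alpha,\beta}$ denote a population minimizer in a finite environment. One exists by compactness.

**Lemma 3.1 (Population minimizer up to order two).** *Let $1<\alpha\le2$ and $\beta>0$. Then $\pi_{\alpha,\beta}$ is unique. For some $\mu\ge0$, its ratio $\nu$ and score $s$ satisfy*
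$$
a-A_s\le\mu\,\nu^{2-\alpha},\quad\text{with equality where }\nu>0,\tag{5}
$$
*with the convention $0^0=1$. The ratio $\nu$ is a nondecreasing function of $r$, and $J(\pi_{\alpha,\beta})\ge J(\pi_0)$.*

**Theorem 3.2 (Small-penalty limit).** *Fix a finite environment and let $\beta\to0$.*

1. *If $1<\alpha<2$, then $\pi_{\alpha,\beta}$ converges to the policy with $\nu\propto a_+^{1/(2-\alpha)}$.*
2. *If $\alpha=2$, every limit point is supported on the maximizers of $r$.*
3. *If $\alpha>2$, every limit point is a point mass on a maximizer of $a(y)/\pi_0(y)^{\alpha-2}$.*

The first limit has the form (1) at the reflected order $3-\alpha$, with the advantage as reward and the threshold frozen at win rate one half. For $\alpha=1.5$ it is $\nu\propto a_+^2$. Every response that beats the reference more often than not keeps positive mass.

The third limit rewards rarity. Take $\pi_0=(\frac13,\frac23-\eta,\eta)$ and $r=(9,0,2)$, with $\eta\le\frac1{15}$ and $(3\eta)^{\alpha-2}\le\frac1{10}$. Then $a(1)\le1$, $a(2)<0$ and $a(3)\ge\frac35\tanh1-\frac13>\frac1{10}$. So TDPO converges to the point mass on the rare third response, with reward $2<3\le J(\pi_0)$. For small β, the Rényi optimum (1) gives that response probability zero. Thus both monotonicity and improvement on the reference fail at every order above two.

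### 3.2 The cost of an order below two

An intermediate β might do much better than the limit. In the worst case it does not. Let
$$
G_C=\max_{\nu_\pi\le C}J(\pi)-J(\pi_0),\qquad
S_\alpha(C)=\inf\ \sup_{\beta>0}\frac{J(\pi_{\alpha,\beta})-J(\pi_0)}{G_C},
$$
where the infimum is over finite environments with rewards in $[0,1]$. The penalty is chosen with full knowledge of the environment.

**Theorem 3.3 (Sharp share of the gain).** *For $1<\alpha<2$ there is $c_\alpha<\infty$ such that, for all $C\ge2$,*
$$
\tfrac34\,C^{-\frac{2-\alpha}{3-\alpha}}\ \le\ S_\alpha(C)\ \le\ c_\alpha\,C^{-\frac{2-\alpha}{3-\alpha}} .
$$
*Three responses suffice for the upper bound.*

At $\alpha=1.5$ the share is $\Theta(C^{-1/3})$. The corresponding share is one for the Rényi optimum of any order, and for TDPO of order two.

## 4 Theory at Order Two: An Upper Bound and a Lower Bound

Now let $\alpha=2$ and let the environment be arbitrary. Below the threshold no policy reproduces the true preference probabilities, so we first identify a target. Let $\lambda(x)$ be the smallest $\lambda\ge0$ with $\mathbb E_x[2\operatorname{artanh}((a-\lambda)_+)]\le\beta$. Define
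$$
\tau=(a-\lambda)_+,\qquad \bar s=2\operatorname{artanh}\tau,\qquad \nu_{\bar\pi}=1+(\bar s-\mathbb E_x\bar s)/\beta .\tag{6}
$$
The policy $\bar\pi$ soft-thresholds the advantage and converts it to log-odds. Appendix B shows that its pairwise logits are bounded by $R$ and that $\mathcal L(\bar\pi)\le\inf\mathcal L+3\beta^2$.

Let $\mathcal H$ be finite, and put $\operatorname{app}(\mathcal H)=\min_{\mathcal H}\mathcal L-\inf\mathcal L$. Let $V\in[0,\infty]$ be the largest essential supremum of $\beta|\nu_\pi-\nu_\pi'|$ over $\pi\in\mathcal H$. Set
$$
\gamma=\operatorname*{ess\,inf}_x\mathbb E_x[a_+],\qquad \Gamma=2+\min\{V,\,2/\gamma\}.
$$
Here $\mathbb E_x[a_+]$ is the mean distance of a response's win rate from one half. So γ measures how informative the preferences are, and it does not depend on $\mathcal H$.

**Theorem 4.1 (Single-policy coverage without compatibility).** *Let $0<\beta\le1$ and $1<q\le2$, and define*
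$$
B(\pi,\xi)=\kappa\big[3\beta^{q-1}\mathcal C_q(\pi)+\Gamma(3\beta+\xi/\beta)\big].
$$

*(a) For every finite $\mathcal H$ and every policy $\pi$,*
$$J(\pi)-\mathbb EJ(\hat\pi)\le B\big(\pi,\ \tfrac2n\log|\mathcal H|+\operatorname{app}(\mathcal H)\big).$$

*(b) Suppose $\bar\pi\in\mathcal H$, and put $\iota=\log(|\mathcal H|/\delta)$. With probability at least $1-\delta$, we have $J(\pi)-J(\hat\pi)\le B(\pi,2\iota/n)$ for all $\pi$. In particular, if $\beta=(\iota/(nC))^{1/q}\le1$, then every $\pi$ with $\mathcal C_q(\pi)\le C$ satisfies*
$$
J(\pi)-J(\hat\pi)\le7\kappa\,\Gamma\,C^{1/q}(\iota/n)^{1-1/q}.\tag{7}
$$

**Theorem 4.2 (Lower bound).** *Let $1<q\le2$, $C\ge4$ and $n\ge1$. There are two finite environments with the same $\pi_0$, with $R=1$ and $\gamma\ge1/33$, for which the following holds. For any estimator, in one of them there is a policy $\pi$ with $\mathcal C_q(\pi)\le C$ such that, with probability at least $1/4$,*
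$$
J(\pi)-J(\hat\pi)\ge\tfrac18\min\{1,\ C^{1/q}n^{-(1-1/q)}\}.
$$

**Table 1.** Reward gap to a comparator with $\mathcal C_q(\pi)\le C$, up to absolute constants.

| Method | Gap |
|---|---|
| ChiPO, $q=2$, $V\ge R\ge1$ (Huang et al., 2025) | $Ve^{2R}\sqrt{C\iota/n}$ |
| DPO or ChiPO without a logit bound (Theorem 5.2) | need not vanish, even if $\gamma>0.1$ |
| TDPO, $\alpha\ne2$ (Theorem 5.2) | need not vanish, even with infinite data |
| TDPO, $\alpha=2$ (Theorem 4.1) | $(1+\min\{V,1/\gamma\})\,e^{R}\,C^{1/q}(\iota/n)^{1-1/q}$ |
| Any estimator (Theorem 4.2) | at least $\min\{1,C^{1/q}n^{-(1-1/q)}\}$ |

Each upper bound assumes that the class contains the method's own target. Any reward class containing $r$ induces such a policy class of no larger size, in our case through (6). Relative to ChiPO, (7) saves a factor $e^R$, stays finite as $V\to\infty$ when $\gamma>0$, and covers comparators of infinite χ² divergence. Even when only a moment of order $q<2$ is finite, the right TDPO order is two.

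## 5 Which Links Are Consistent

A *link* is a continuous, strictly increasing function $\phi:(0,\infty)\to\mathbb R$, extended by $\phi(0)=\phi(0+)$. It defines the loss (3) with $s=\beta\phi(\nu_\pi)$. A link is *steep* if $\phi(0)=-\infty$, and then only policies with $\nu_\pi>0$ are admitted. The DPO and ChiPO links are steep.

**Definition 5.1.** A link is *consistent* in an environment if there are penalties $\beta_n>0$, possibly depending on the environment, with the following property. Whenever the classes $\mathcal H_n$ have bounded size and contain a population minimizer at $\beta_n$, the empirical minimizers satisfy $\mathbb EJ(\hat\pi_n)\to J^\star$.

**Theorem 5.2 (Characterization).** *A link is consistent in every environment if and only if $\phi(0)$ is finite and, for some $c>0$,*
$$
\phi(z)-\phi(0)=cz\ \ (z\ge1),\qquad \phi(z)-\phi(0)\le cz\ \ (0\le z\le1).\tag{8}
$$
*More precisely:*

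*(i) Under (8), $\mathbb EJ(\hat\pi_n)\to J^\star$ in every environment whenever $\beta_n\to0$ and $n^{-1}\log|\mathcal H_n|+\operatorname{app}(\mathcal H_n)=o(\beta_n)$.*

*(ii) There is one environment, with $\gamma>0.1$, $J(\pi_0)=\frac12$, and $J^\star=1$ attained with $\nu\le2$, in which every steep link fails. For every $n$ and β, some class of three policies contains the population minimizer and yet gives $J(\hat\pi)\le2^{-n}$ with probability at least $1-2^{1-n}$.*

*(iii) There is one environment with three responses in which every non-steep link violating (8) fails. The supremum of $J$ over all penalties and all population minimizers is less than $J^\star$.*

A convex, concave or real-analytic link satisfying (8) is affine. Indeed, a convex link lies above its tangent at $z=2$, a concave link lies above its chord on $[0,1]$, and an analytic link is determined by its values on $[1,\infty)$. An affine link gives TDPO of order two.

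**Interpretation.** With a steep link, all observed scores can be lowered by a common amount. This frees almost all of the probability mass at no cost in training loss. With the linear link, scores cannot fall below zero. Once truncation is active, mass spent on an unobserved response is taken from responses where it would have reduced the loss, and $\lambda(x)$ measures this cost. Truncation therefore protects the policy, and adding a KL term removes that protection.

## 6 Discussion

Below the compatibility threshold, the Rényi order changes what the loss optimizes. Orders below two preserve the reward ordering but stall. Orders above two favor rare responses. Order two is consistent and attains the optimal rate in sample size and coverage.

The negative results are worst-case statements about exact minimizers, and they do not describe early-stopped neural training. The upper bounds assume finite classes and comparisons sampled from the reference policy. We do not claim that the dependence on $R$ or γ is optimal. Some factor like Γ is needed for a uniform rate: if one response has reference mass $1-o(1/n)$, then with high probability all policies have the same empirical loss under every link.

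## A Proofs for Section 3

Put $h_x(u)=\mathbb E_x\tanh((u-r)/2)$, so that $a=h_x(r)$. By antisymmetry, $\mathbb E_xa=0$. For $u\in[0,R]$,
$$
\frac{dh_x}{du}=\mathbb E_x\frac1{1+\cosh(u-r)}\in\Big[\frac1\kappa,\frac12\Big].\tag{9}
$$
With one prompt, $J(\pi)-J(\pi_0)=\frac12\mathbb E_{\mathcal M_0}[(\nu-\nu')(r-r')]$ and $\mathbb E_0[\nu a]=\frac12\mathbb E_{\mathcal M_0}[(\nu-\nu')(a-a')]$. So if ν is a nondecreasing function of $r$, then (9) gives
$$
0\le2\,\mathbb E_0[\nu a]\le J(\pi)-J(\pi_0)\le\kappa\,\mathbb E_0[\nu a].\tag{10}
$$

### A.1 Proof of Lemma 3.1

The scores of policies are the vectors $s\ge0$ with $\mathbb E_0(s/\beta)^{1/(\alpha-1)}=1$. Replacing this equality by $\le$ gives a convex set $K$, because $\alpha\le2$. Each point of $K$ becomes the score of a policy after adding a nonnegative constant, which leaves the loss unchanged. Hence a population minimizer also minimizes (4) over $K$.

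The function (4) is strictly convex modulo constants, and normalization fixes the constant. This proves uniqueness. Its partial derivative in $s(y)$ is $\pi_0(y)(A_s(y)-a(y))$. Slater's condition holds, and the KKT conditions are (5).

If $\nu(y)>\nu(y')$, then
$$a(y)=A_s(y)+\mu\nu(y)^{2-\alpha}>A_s(y')+\mu\nu(y')^{2-\alpha}\ge a(y'),$$
so $r(y)>r(y')$. Thus ν is a nondecreasing function of $r$, and (10) completes the proof. □

### A.2 Proof of Theorem 3.2

Let φ be any link with $\phi(0)=0$, and put $\Phi(\pi)=\mathbb E_0[\phi(\nu_\pi)a]$. In a finite environment, (4) and $0\le\log\cosh u\le u^2/2$ give
$$
(\log2-\mathcal L(\pi))/\beta=\Phi(\pi)+O(\beta)\quad\text{uniformly in }\pi.\tag{11}
$$
Since Φ is continuous, every limit point of population minimizers maximizes Φ. Now take $\phi(z)=z^{\alpha-1}$. We have $\max a>0$ because $r$ is nonconstant.

For $\alpha<2$, Hölder's inequality gives $\Phi\le\mathbb E_0[\nu^{\alpha-1}a_+]\le\|a_+\|_{1/(2-\alpha)}$. Equality holds throughout exactly when $\nu\propto a_+^{1/(2-\alpha)}$.

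For $\alpha=2$, $\Phi=\sum_y\pi(y)a(y)$, and $a$ is strictly increasing in $r$.

For $\alpha>2$, let $M=\max_y a(y)\pi_0(y)^{2-\alpha}>0$. Then $\Phi\le M\sum_y\pi(y)^{\alpha-1}\le M$, with equality exactly at point masses on maximizers. □

### A.3 Proof of Theorem 3.3

Put $k=1/(2-\alpha)$ and $\epsilon=C^{-1/(k+1)}=C^{-(2-\alpha)/(3-\alpha)}$.

**Lower bound.** By Theorem 3.2 and (10), the supremum of the gain over β is at least
$$2\,\mathbb E_0a_+^{k+1}/\mathbb E_0a_+^k\ge2\|a_+\|_{k+1}.$$
The value $G_C$ is attained by a ratio $u\le C$ that is a nondecreasing function of $r$. Since $\mathbb E_0u^{1+1/k}\le C^{1/k}$, (10) and Hölder's inequality give $G_C\le\kappa\|a_+\|_{k+1}/\epsilon$. Finally, $2/\kappa>3/4$ when $R=1$.

**Upper bound.** Two equally likely responses show that $S_\alpha(C)\le1$. We may therefore assume that $C$ is large enough for $w=1/C$ to satisfy $5w\le\epsilon\le\frac14$. Take
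$$\pi_0=(w,\ 1-w-\epsilon,\ \epsilon),\qquad r=(1,\tfrac12,0).$$
Then $G_C=1-J(\pi_0)\ge\frac12$.

Fix any β. By Lemma 3.1, $s_1\ge s_2\ge s_3\ge0$ and $\nu_1>0$. Normalization gives $\nu_2\le2$. Condition (5) at the first response gives
$$
0\le\mu\nu_1^{2-\alpha}=a(1)-A_s(1)\le(1-w)\Big(\tanh\tfrac12-\tanh\tfrac{s_1-s_2}2\Big)\le\tfrac12 .
$$
In particular, $s_1-s_2\le1$.

If $s_2\ge\frac14$, then $s_1\le5s_2$, so $\nu_1\le5^{1/(\alpha-1)}\nu_2$. If $s_2<\frac14$, condition (5) at the second response gives
$$
\mu\nu_2^{2-\alpha}\ge a(2)-A_s(2)\ge(\epsilon-w)\tanh\tfrac14-\epsilon\tanh\tfrac18\ge\epsilon/20,
$$
so $\nu_1\le(10/\epsilon)^k\nu_2$.

Since $w\le w\epsilon^{-k}=\epsilon$, both cases give $w\nu_1\le2\max\{5^{1/(\alpha-1)},10^k\}\,\epsilon$. The gain is at most $(w\nu_1+\epsilon)/2$, which proves the bound. □

## B Proofs for Section 4

We first record two properties of (6). By continuity, $\mathbb E_x\bar s=\beta$ whenever $\lambda(x)>0$.

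Next, Jensen's inequality gives $dh_x/du\le(1-h_x^2)/2$. Since $\lambda\ge0$, the map $u\mapsto2\operatorname{artanh}((h_x(u)-\lambda)_+)$ is therefore nondecreasing and 1-Lipschitz. Hence $|\bar s-\bar s'|\le R$, and
$$
\sigma(r-r')\le2\sigma(\bar s-\bar s').\tag{12}
$$
Indeed, the right side is at least one if $r\ge r'$, and otherwise $r-r'\le\bar s-\bar s'$.

For a policy π put $s=\beta\nu_\pi$, $t=\tanh(s/2)$, and
$$
\mathcal E(\pi)=\mathbb E_0\Big[\tfrac1{16}(\tau-t)_+^2+\mathbf 1_{\{a<\lambda\}}\big(2t(\lambda-a)+\lambda(s-2t)\big)\Big].
$$
Every term is nonnegative. Also $\mathbb E_xt\le\beta/2$ and $\mathbb E_x\tau\le\beta/2$.

For one observation, let unprimed quantities refer to the winner and primed quantities to the loser. Put
$$N=2\sigma(s-s'),\qquad D=2\sigma(\bar s-\bar s'),\qquad \Lambda=N/D .$$

**Lemma B.1 (Likelihood-ratio bound).** *Every policy satisfies $2(1-\mathbb E\sqrt\Lambda)\ge\mathcal E(\pi)-3\beta^2$.*

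In particular, $\mathcal L(\bar\pi)-\mathcal L(\pi)=2\,\mathbb E\log\sqrt\Lambda\le3\beta^2$, as claimed in Section 4.

*Proof.* **Step 1: Separate the two responses.** The addition formula for $\tanh$ gives $N=1+T$, where $T=(t-t')/(1-tt')=t-t'+Ttt'$ and $|T|\le1$. The same holds for $D$ with τ in place of $t$. Therefore
$$
N\le1+t-t'+tt',\qquad D=\frac{(1+\tau)(1-\tau')}{1-\tau\tau'}\ge1+\tau-\tau'-\tau\tau'.\tag{13}
$$
Let $u=(t-\tau)/(1+\tau)$ and $v=(\tau'-t')/(1-\tau')$. Then
$$N-D\le u(1+\tau)+v(1-\tau')+tt'+\tau\tau'.$$
Moreover,
$$
u(1+\tau-D)=\frac{(t-\tau)\tau'(1-\tau)}{1-\tau\tau'}\le t\tau',\qquad
v(1-\tau'-D)=\frac{(t'-\tau')\tau(1+\tau')}{1-\tau\tau'}\le2t'\tau,
$$
where the last step uses $t'-\tau'\le t'(1-\tau\tau')$. Combining these bounds,
$$
\Lambda\le1+u+v+\frac{tt'+\tau\tau'+t\tau'+2t'\tau}{D}.
$$
By (12), the observation has density at most $2D$ with respect to $\mathcal M_0$. Under $\mathcal M_0$ the responses are independent given the prompt. So the fraction has expectation at most $2\cdot5\cdot\beta^2/4=5\beta^2/2$.

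**Step 2: Use normalization.** The marginal densities $1\pm a$ give
$$
\mathbb E[u+v]=\mathbb E_0\Big[(t-\tau)\Big(\frac{1+a}{1+\tau}-\frac{1-a}{1-\tau}\Big)\Big]=\mathbb E_0\frac{2(t-\tau)(a-\tau)}{1-\tau^2}.
$$
On $\{a\ge\lambda\}$ we have $a-\tau=\lambda$. Convexity of $\operatorname{artanh}$ on $[0,1)$ then bounds the integrand by $\lambda(s-\bar s)$. On $\{a<\lambda\}$ we have $\tau=\bar s=0$, and the integrand equals
$$2ta=\lambda(s-\bar s)-\big(2t(\lambda-a)+\lambda(s-2t)\big).$$
Since $\mathbb E_xs=\beta$, we have $\lambda\,\mathbb E_x(s-\bar s)=0$. Together with Step 1, this gives
$$
1-\mathbb E\Lambda\ge\mathbb E_0\big[\mathbf 1_{\{a<\lambda\}}(2t(\lambda-a)+\lambda(s-2t))\big]-\tfrac52\beta^2.\tag{14}
$$

**Step 3: Bound the quadratic term.** We have $N\le1+t$ and $1+\tau-2\tau'\le D\le2$. Using $1-\sqrt\Lambda\ge(1-\Lambda)/2$,
$$
(1-\sqrt\Lambda)^2\ge\tfrac1{16}(\tau-t-2\tau')_+^2\ge\tfrac1{16}\big((\tau-t)_+^2-4\tau\tau'\big).
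$$
The winner's density $1+a$ is at least one where $\tau>0$, and $\mathbb E[\tau\tau']\le\beta^2/2$. Thus
$$\mathbb E(1-\sqrt\Lambda)^2\ge\tfrac1{16}\mathbb E_0(\tau-t)_+^2-\beta^2/8 .$$
Add this to (14) and use $2(1-\sqrt\Lambda)=(1-\Lambda)+(1-\sqrt\Lambda)^2$. □

### B.1 Proof of Theorem 4.1

Assume $\Gamma<\infty$. If $\Gamma=2+2/\gamma$ and $\beta>\gamma$, then $B>6\kappa>R$ and there is nothing to prove. We exclude this case.

**Step 1: Concentration.** Let $Z_\pi=\mathcal E(\pi)-3\beta^2+\widehat{\mathcal L}(\bar\pi)-\widehat{\mathcal L}(\pi)$. By independence and Lemma B.1,
$$\mathbb Ee^{nZ_\pi/2}=e^{n(\mathcal E(\pi)-3\beta^2)/2}\,(\mathbb E\sqrt\Lambda)^n\le1 .$$
Hence $\max_{\mathcal H}Z_\pi\le2\iota/n$ with probability at least $1-\delta$, and $\mathbb E\max_{\mathcal H}Z_\pi\le\frac2n\log|\mathcal H|$.

In case (a), $\mathbb E\widehat{\mathcal L}(\hat\pi)\le\min_{\mathcal H}\mathcal L\le\mathcal L(\bar\pi)+\operatorname{app}(\mathcal H)$. In case (b), $\widehat{\mathcal L}(\hat\pi)\le\widehat{\mathcal L}(\bar\pi)$. With ξ the corresponding second argument of $B$, we obtain
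$$
\mathcal E(\hat\pi)\le3\beta^2+\xi,\tag{15}
$$
in expectation in case (a) and with probability at least $1-\delta$ in case (b).

**Step 2: Convert to reward.** Let $s,t$ belong to $\hat\pi$, and put $z=\beta\nu_\pi$ for the comparator. Since $h_x(0)\le0\le\lambda(x)\le h_x(R)$, there is $r_\lambda(x)\in[0,R]$ with $h_x(r_\lambda)=\lambda$. By normalization and (9),
$$
\beta\big(J(\pi)-J(\hat\pi)\big)=\mathbb E_0[(z-s)(r-r_\lambda)]\le\kappa\,\mathbb E_0\big[(z-s)_+\tau+s(\lambda-a)_+\big].\tag{16}
$$
Using $\tau\le(\tau-t)_++s/2$, the first term satisfies
$$(z-s)_+\tau\le z(\tau-t)_++z^2/8\le\tfrac18(\tau-t)_+^2+3z^2 .$$
It is also at most $z$. Since $\min\{z,z^2\}\le z^q$ and $\Gamma\ge2$, it is at most $\frac\Gamma{16}(\tau-t)_+^2+3z^q$.

**Step 3: Control the mass below the threshold.** We claim that on $\{a<\lambda\}$,
$$
s(\lambda-a)\le\Gamma\big(2t(\lambda-a)+\lambda(s-2t)\big).\tag{17}
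$$
Suppose first that $\Gamma=2+V$. Since $\mathbb E_xs=\beta\le1$, we have $s\le V+1$. The inequality $\tanh u\ge u/(1+u)$ gives $s\le(1+s/2)\,2t\le2t\,\Gamma$, which implies (17).

Otherwise $\Gamma=2+2/\gamma$ and $\beta\le\gamma$. From $\beta/2\ge\mathbb E_x\tau\ge\gamma-\lambda$ we get $\lambda\ge\gamma/2$. Hence $\lambda-a\le\lambda+1\le\Gamma\lambda$. Writing $s=2t+(s-2t)$ gives (17).

The right side of (16) is therefore at most $\kappa(3\beta^q\mathcal C_q(\pi)+\Gamma\mathcal E(\hat\pi))$, and (15) proves both bounds. For (7), note that $\beta\le\beta^{q-1}C=\iota/(n\beta)=C^{1/q}(\iota/n)^{1-1/q}$ and $3+5\Gamma\le7\Gamma$. □

### B.2 Proof of Theorem 4.2

We use a standard two-point argument on the four-response example of Huang et al. (2025). Let $w=1/(8n)$ and
$$\pi_0=(\tfrac12,\tfrac12-2w,w,w),\qquad r_+=(\tfrac12,0,1,0),\qquad r_-=(\tfrac12,0,0,1).$$
In both environments $\gamma\ge a(1)/2\ge\frac18\tanh\frac14\ge\frac1{33}$.

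With probability at least $1-4nw=\frac12$, neither of the last two responses is sampled. The two data laws coincide on this event. Every policy satisfies $J_++J_-\le1$. So in one of the environments, $J(\hat\pi)\le\frac12$ with probability at least $\frac14$.

In that environment, let π put mass $m=\min\{1,(C/2)^{1/q}w^{1-1/q}\}$ on the response of reward one and the rest on the first response. Then $\mathcal C_q(\pi)\le2+m^qw^{1-q}\le C$ and $J(\pi)=(1+m)/2$. Finally, $m\ge\frac14\min\{1,C^{1/q}n^{-(1-1/q)}\}$ because $q\le2$. □

## C Proof of Theorem 5.2

The equivalence follows from the three parts.

**Part (i).** Shifting φ and rescaling β, we may assume $\phi(0)=0$ and $c=1$. Then $0\le s\le\beta\nu_\pi$. Put $U(\pi)=\mathbb E_0[\nu_\pi a_+]$, and define $t$ and $N$ from $s$ as in Appendix B. The first bound in (13) gives
$$\mathbb EN\le1+2\,\mathbb E_0[ta]+\beta^2/2\le\exp\big(\beta U(\pi)+\beta^2/2\big).$$
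The product of the $n$ copies of $N$ is $\exp(n(\log2-\widehat{\mathcal L}(\pi)))$. Hence
$$\mathbb E\max_{\pi\in\mathcal H}\big\{\log2-\widehat{\mathcal L}(\pi)-\beta U(\pi)\big\}\le\frac{\beta^2}2+\frac{\log|\mathcal H|}n .$$
Every fixed policy π satisfies $\mathbb E\widehat{\mathcal L}(\hat\pi_n)\le\mathcal L(\pi)+\operatorname{app}(\mathcal H_n)$. Therefore
$$
\mathbb EU(\hat\pi_n)\ge(\log2-\mathcal L(\pi))/\beta_n-o(1).\tag{18}
$$

Let $a^\star(x)=\operatorname{ess\,sup}_ya(x,y)\ge0$, and let π be $\pi_0$ conditioned on $\{a\ge a^\star-\epsilon\}$. Its ratio lies in $\{0\}\cup[1,\infty)$, so $\phi(\nu_\pi)=\nu_\pi$. By (4) and dominated convergence, using $\log\cosh u\le|u|$, the right side of (18) tends to $\mathbb E_0[\nu_\pi a]\ge\mathbb E_0a^\star-\epsilon$. Since ε is arbitrary,
$$d_n:=\mathbb E\,\mathbb E_0[\nu_{\hat\pi_n}(a^\star-a_+)]\to0 .$$

On prompts with $a^\star\ge\epsilon$ we have $a^\star-a\le(1+1/\epsilon)(a^\star-a_+)$. On prompts with $a^\star=0$ the reward is almost surely constant. Thus (9) gives
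$$J^\star-\mathbb EJ(\hat\pi_n)\le\kappa(1+1/\epsilon)\,d_n+R\,\rho_X\{0<a^\star<\epsilon\}.$$
Let $n\to\infty$ and then $\epsilon\to0$.

**Part (ii).** Take one prompt, $\pi_0$ uniform on $[0,1]$, and $r=\mathbf 1_{[1/2,1]}$. Then $\gamma=\frac14\tanh\frac12>0.1$. By steepness, some $z\in(1,2)$ solves $\beta(\phi(z)-\phi(2-z))=1$. The policy $\pi^\circ$ with ratio $z$ on the upper half and $2-z$ on the lower half reproduces the true logits. It is therefore the population minimizer.

Let $\eta=2^{-n}/(4n)$. For each $m>0$, steepness gives $z_m\in(0,\eta)$ with $\beta(\phi(\eta)-\phi(z_m))=m$. Let $\pi^{(m)}$ have ratio η on $[\frac12,1]$ and ratio $z_m$ on $[\eta,\frac12)$, and spread its remaining mass uniformly on $[0,\eta)$. Then $J(\pi^{(m)})=\eta/2\le2^{-n}$.

With probability at least $1-2^{1-n}$, no sampled response lies in $[0,\eta)$ and some pair has unequal rewards. Among such pairs, let $k_+$ and $k_-$ count the wins and losses of the better response. On this event,
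$$
n\widehat{\mathcal L}(\pi^{(m)})=k_+\log(1+e^{-m})+k_-\log(1+e^m)+(n-k_+-k_-)\log2,
$$
and $n\widehat{\mathcal L}(\pi^\circ)$ equals the value at $m=1$. The derivative at $m=1$ is $(ek_--k_+)/(1+e)$, which is nonzero because $e$ is irrational.

There are finitely many possible pairs $(k_+,k_-)$. So there is a deterministic $d\in(0,1)$ such that, on this event, one of $\pi^{(1\pm d)}$ has strictly smaller loss than $\pi^\circ$. Take $\mathcal H=\{\pi^\circ,\pi^{(1-d)},\pi^{(1+d)}\}$. All observed logits lie in $[-2,2]$, so the conclusion also holds with ChiPO's clipping at $2R$.

**Part (iii).** Let the prompts enumerate all pairs $(\pi_0,r)$ on three responses with positive rational probabilities and rational rewards in $[0,1]$. Give each prompt positive probability. Population minimizers exist and minimize the loss prompt by prompt.

Normalize $\phi(0)=0$. Suppose that population minimizers $\pi_n$, at some penalties $\beta_n$, satisfy $J(\pi_n)\to J^\star$. At each prompt with a unique best response, $\pi_n$ then converges to the point mass on that response. We deduce (8).

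*Step 1: $\beta_n\to0$.* Otherwise $\beta_n\ge b>0$ along a subsequence. Consider the prompt with uniform $\pi_0$ and $r=(\epsilon,0,0)$, where ε is rational and $0<\epsilon\le\min\{1,b(\phi(2)-\phi(\frac12))\}$. Some $z_n\in(1,2]$ solves
$$\beta_n\Big(\phi(z_n)-\phi\big(\tfrac{3-z_n}2\big)\Big)=\epsilon .$$
The ratio $(z_n,\frac{3-z_n}2,\frac{3-z_n}2)$ reproduces the true logits. By monotonicity of φ and normalization, no other ratio does. It is thus the unique minimizer, because the logistic loss is strictly proper. It gives the best response mass at most $\frac23$, a contradiction.

*Step 2: The shape of φ.* Consider the prompt with $\pi_0=(w_1,w_2,w_3)$ and $r=(1,1-\epsilon,0)$. By Step 1 and (11), the point mass on the first response maximizes Φ. Compare it with the policy $(1-m,m,0)$, and let $\epsilon\to0$ through the rationals. Both $a(1)$ and $a(2)$ tend to $w_3\tanh\frac12>0$, so
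$$
w_1\phi(1/w_1)\ge w_1\phi\big((1-m)/w_1\big)+w_2\phi(m/w_2)\qquad(0\le m\le1).\tag{19}
$$
This holds for all positive rationals with $w_1+w_2<1$.

Taking $m=1$ and exchanging the indices gives $w_1\phi(1/w_1)=w_2\phi(1/w_2)$. Any two rationals in $(0,1)$ can both be paired with a small third one, so $w\phi(1/w)$ equals a constant $c>0$ on all of them. By continuity, $\phi(z)=cz$ for $z\ge1$.

Finally, for $z\in[0,1]$, take $w_1=w_2=\frac13$ and $m=z/3$ in (19). This gives $\phi(z)\le\phi(3)-\phi(3-z)=cz$, which completes (8). □
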